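\documentclass[10pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\privhp}{\mathtt{PrivHP}}
\newcommand{\tail}{\mathtt{tail}}
\newcommand{\diam}{\mathtt{diam}}
\newcommand{\Lap}{\mathtt{Laplace}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\emp}{\mu_{\mathcal{X}}}
\newcommand{\lp}{L_{\star}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Analysis of Private Synthetic Data Generation\\ in Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private synthetic data allows a sensitive stream to be released once and analyzed many times. The $\privhp$ algorithm of Holland, Camtepe, Thapa and Xue builds a generator for such data in $\bigO(k\log^2 n)$ memory, by keeping only $k$ branches at each deep level of a noisy hierarchy. Its accuracy analysis follows each counting error through all the pruning decisions that it may affect.

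We give a short proof of their main theorem that never asks whether a pruning decision was correct. It tracks one quantity, the excess of a node's count over its true count. The excess created at a node is the mass that must be transported there, and the mass pruned at a level is at most the tail of the data plus the excess on that level. We also repair two gaps in the original proof, concerning the depth of the hierarchy and the update time, and so obtain the theorem as stated.
\end{abstract}

\section{Introduction}

A system that analyzes a sensitive stream is limited both in what it can store and in what it may reveal. A small, differentially private generator of synthetic data meets both limits without fixing the queries in advance. Holland \textit{et al.}~\cite{hctx} introduced such a generator, $\privhp$, and bounded its error in terms of its memory and the skew of the input. This paper gives a simpler proof of that bound.

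\subsection{Problem and Solution}

The input is a stream $\mathcal{X}$ of $n$ points in a bounded metric space $\Omega$, with empirical distribution $\emp$. The goal is a private distribution $\tree$ close to $\emp$ in the 1-Wasserstein distance $W_1$. $\privhp$ splits $\Omega$ recursively, estimates the number of points in each cell, and at deep levels refines only the $k$ cells that appear heaviest.

The difficulty is that errors in the counts change the shape of the tree. Two observations remove it.
\begin{enumerate}
\item The algorithm keeps the top $k$ nodes by \emph{its own} counts. Measured in those counts, it prunes no more than it would by keeping the true top $k$.
\item A bad split cannot misplace more data than the cell contains. At deep levels, we therefore need accurate estimates only for the children of the true top $k$. This set does not depend on the algorithm's random choices.
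\end{enumerate}

\subsection{Main Result}
\label{sec:main}

Following~\cite{hctx}, $\tail_k^r$ lists the counts of the cells at level $\lfloor r\rfloor$, with the $k$ largest replaced by zero. We write $\log$ for $\log_2$, allow constants to depend on $d$, and assume $n\ge4$ and $2\le\varepsilon n\le n^{\bigO(1)}$. The last inequality is also implicit in the memory count of~\cite{hctx}.

\begin{theorem}[{\cite[Theorem 1]{hctx}}]
\label{thm:main}
Let $\Omega=[0,1]^d$, $k\ge1$ and $M=k\lceil\log n\rceil^2$. With suitable parameters, $\privhp$ uses $\bigO(M)$ words of memory and $\bigO(\log(\varepsilon n))$ time per update. After the stream it builds, in $\bigO(M\log n)$ time, an $\varepsilon$-differentially private generator $\tree$ with
\[
\E[W_1(\emp,\tree)]=
\begin{cases}
\bigO\Big(\dfrac{\log^2M}{\varepsilon n}+\dfrac{\|\tail_k^{\varepsilon n}\|_1}{Mn}\Big)&\text{if }d=1,\\[2ex]
\bigO\Big(\dfrac{M^{1-1/d}}{\varepsilon n}+\dfrac{\|\tail_k^{\varepsilon n}\|_1}{M^{1/d}n}\Big)&\text{if }d\ge2.
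\end{cases}
\]
\end{theorem}

$\privhp$ leaves its depth and its type of sketch open. Both choices need comment.

\emph{Depth.} We use depth $d\lceil\log(\varepsilon n)\rceil$ and prove the bound with the tail taken at that level, which implies the displayed one. The proof in~\cite{hctx} uses depth $\log(\varepsilon n)$, takes the tail there, and omits the error inside the deepest cells. For that depth and that tail, our argument gives the same bound plus $\bigO((\varepsilon n)^{-1/d})$. The extra term is absorbed when $d=1$. When $d\ge2$, that version of the bound is false without it (Section~\ref{sec:cube}).

\emph{Sketch.} With the Count-Min sketch used in~\cite{hctx}, we prove every claim except that an update takes $\bigO(\log^2(\varepsilon n))$ time. The original proof likewise reaches only $\bigO(\log^2 n)$~\cite[Section 8]{hctx}. A second sketch (Lemma~\ref{lem:mg}) gives every claim, including the stated update time.

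\subsection{Organization of the Paper}

Sections~\ref{sec:related} and~\ref{sec:prelim} give background, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:synthetic} states its guarantees on a general domain. The utility argument occupies Sections~\ref{sec:measure} and~\ref{sec:proof}, and Section~\ref{sec:cube} specializes it to the hypercube. The appendices prove the two sketch lemmas.

\section{Related Work}
\label{sec:related}

\subsection{Private Hierarchical Decomposition}

The only earlier proof of Theorem~\ref{thm:main} that we know is the original. Table~\ref{tab:compare} compares it with ours, which uses none of its utility lemmas.

\begin{table}[h]
\centering
\begin{tabular}{|l||l|l|}\hline
\textbf{Step}&\textbf{Holland \textit{et al.}~\cite{hctx}}&\textbf{This paper}\\\hline\hline
Trees analyzed&the output and three auxiliary trees&the output\\\hline
Consistency&error accounting for each correction rule&one sign check (Lemma~\ref{lem:flux})\\\hline
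Pruning&rank jumps, traced for each error and level&one comparison, inequality~\eqref{eq:prune}\\\hline
Transport&three Wasserstein estimates&one matching (Lemma~\ref{lem:transport})\\\hline
Sketch accuracy&needed on adaptively chosen cells&needed on $2k$ fixed cells per level\\\hline
\end{tabular}
\caption{The two analyses of $\privhp$.}
\label{tab:compare}
\end{table}

$\privhp$ descends from the Private Measure Mechanism of He, Vershynin and Zhu~\cite{hvz}, which keeps the whole tree. Our $g_\theta$ equals their \emph{flux}, and its bound by the children's errors is their Lemma~4.9. The square-root allocation of the privacy budget is also theirs. What we add is to write the flux as an increment of excess, so that it telescopes and pays for pruning as well as transport.

Recent mechanisms adapt to low-dimensional data~\cite{he,zaya}. Zare Moayedi \textit{et al.}~\cite{zaya} prune nodes of count zero, use depths up to $d\log(\varepsilon n)$, and charge noise only to occupied cells. Our second observation is a quantitative form of that last idea. Their rule does not restrict the tree to $k$ branches.

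\subsection{Sparse Recovery in the Wasserstein Metric}

Indyk and Price~\cite{ip} recover a planar distribution from sketches by keeping the heaviest cells at each level. Ghazi \textit{et al.}~\cite{heat} give a private version without compression. Our first observation is the exchange step of these analyses; see inequality~(2) in~\cite{heat}. They study different algorithms, and pass through an $\ell_1$ embedding, a tree-sparse approximation and an inversion step. We use only the bottom-up matching that underlies such embeddings~\cite{it}.

\subsection{Privacy on Data Streams}

The Count-Min sketch and its tail analysis are due to Cormode and Muthukrishnan~\cite{cm,cmskew}, and Zhao \textit{et al.}~\cite{zhao} study its private release. Our second sketch puts a Misra--Gries summary~\cite{mg} in each hash bucket, as~\cite{mv} does with a majority vote. The sensitivity of that summary was bounded by Chan \textit{et al.}~\cite{chan} (see also~\cite{lt}), and its tail error by Berinde \textit{et al.}~\cite{bics}. We prove the versions that we need.

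\section{Preliminaries}
\label{sec:prelim}

\subsection{Privacy}

A mechanism is $\varepsilon$-differentially private if replacing one stream element changes the probability of any output event by a factor of at most $e^\varepsilon$. We use three standard facts~\cite{dr}. If a replacement moves a vector by at most $\Delta$ in $\ell_1$, then adding independent $\Lap(\Delta/\sigma)$ noise to its coordinates is $\sigma$-differentially private. The privacy parameters of independent mechanisms add. Post-processing preserves privacy.

\subsection{Utility}

The distance $W_1(\mu,\nu)$ is the infimum, over couplings of $\mu$ and $\nu$, of the expected distance between the two coupled points. By Kantorovich--Rubinstein duality, this agrees with the definition by Lipschitz functions in~\cite{hctx}.

\subsection{Sketching}

Consider a stream of $n$ items in which $x$ occurs $a_x$ times. Suppose that the items outside some set $K$, with $|K|\le k$, have total count at most $T$. As in~\cite{hctx}, hash functions are fully random, take constant time and are not charged to memory. Arithmetic and noise sampling have unit cost.

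The \emph{private Count-Min sketch} has $j$ rows of $2k$ counters, each initialized with independent $\Lap(2j/\sigma)$ noise. Each row hashes an arriving item to one counter and increments it. The estimate $\hat a_x$ is the least of the $j$ counters of $x$.

\begin{lemma}
\label{lem:cm}
This sketch uses $\bigO(kj)$ words and $\bigO(j)$ time per update or query. The vector $\hat a$ is $\sigma$-differentially private. With $J=j(1+\ln j)$, every fixed set $Q$ of at most $2k$ items satisfies
\begin{equation}
\label{eq:sketch}
\E\sum_{x\in Q}|\hat a_x-a_x|\le2T+2^{1-j}n+\frac{4kJ}{\sigma}.
\end{equation}
\end{lemma}

\begin{lemma}
\label{lem:mg}
If each item is queried at most once, there is a sketch with the same guarantees, $J=j$, and $\bigO(1)$ update time.
\end{lemma}

The proofs are in Appendices~\ref{app:cm} and~\ref{app:mg}. Everything below applies to either sketch.

\section{Private Hierarchical Decomposition in Bounded Memory}
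\label{sec:alg}

We recall Algorithms 1--3 of~\cite{hctx}.\footnote{We double the noise scales, since neighboring streams differ by a replacement. We grow the tree to level $L$, as the analysis in~\cite{hctx} does; its pseudocode stops one level earlier.} Fix cells $\Omega_\theta$ indexed by binary strings, with $\Omega_\varnothing=\Omega$ and each $\Omega_\theta$ partitioned into $\Omega_{\theta0}$ and $\Omega_{\theta1}$. The \emph{level} of $\theta$ is its length $|\theta|$, and $a_\theta$ is the number of stream points in $\Omega_\theta$. The parameters are $k$, $j$, levels $\lp\le L$, and positive budgets $\sigma_0,\dots,\sigma_L$ with sum $\varepsilon$. Write $t_+=\max(t,0)$.

\subsection{Initialization and Parsing}

Each cell at a level $l\le\lp$ has its own counter, initialized with independent $\Lap(2/\sigma_l)$ noise. Each level $\lp<l\le L$ has a sketch with budget $\sigma_l$, whose items are the cells of that level. A stream point updates its cell at every level. This defines an estimate $\hat a_\theta$ and an error $e_\theta=|\hat a_\theta-a_\theta|$ for every cell of level at most $L$, whether or not it is later queried.

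\subsection{Growing the Partition}

The tree starts as a root with count $b_\varnothing=(\hat a_\varnothing)_+$. For $l=0,\dots,L-1$, the algorithm expands every node of level $l$ if $l\le\lp$. Otherwise it expands the $k$ nodes of level $l$ with the largest counts $b_\theta$, or all of them if there are fewer. Expanding a node adds its two children.

\subsection{Consistency}

When $\theta$ is expanded, put $u_i=(\hat a_{\theta i})_+$ for $i=0,1$. The count $b_{\theta0}$ is the point of $[0,b_\theta]$ nearest to $(b_\theta+u_0-u_1)/2$, and $b_{\theta1}=b_\theta-b_{\theta0}$. This rule either shifts $u_0$ and $u_1$ by the same amount or, when it clips, increases neither. Hence
\begin{equation}
\label{eq:comparable}
b_{\theta i}\le u_i\text{ for both }i,\qquad\text{or}\qquad b_{\theta i}\ge u_i\text{ for both }i.
\end{equation}

\section{Private Synthetic Data}
\label{sec:synthetic}

The generator $\tree$ picks a leaf $\theta$ with probability $b_\theta/b_\varnothing$ and returns a uniform point of $\Omega_\theta$. On a general domain, any fixed distribution on the cell will do. If $b_\varnothing=0$, it picks an arbitrary leaf.

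\subsection{Privacy}

\begin{theorem}
\label{thm:privacy}
The generator $\tree$ is $\varepsilon$-differentially private.
\end{theorem}
\begin{proof}
A replacement moves the true counts of a level by at most $2$ in $\ell_1$. So the estimates at level $l$ are $\sigma_l$-differentially private, by the Laplace mechanism if $l\le\lp$ and by the sketch guarantee otherwise. The budgets sum to $\varepsilon$, and $\tree$ is a function of the estimates.
\end{proof}

\subsection{Utility and Performance}

Let $\gamma_l$ and $\Gamma_l$ be the maximum and the sum of the cell diameters at level $l$. With empty sums equal to zero, put
\[
\bar\gamma_l=\sum_{i=l}^{L-1}\gamma_i,\qquad
\bar\Gamma_l=\Gamma_l+2^l\bar\gamma_{\lp+1},\qquad
\bar\Gamma_{-1}=\bar\Gamma_0.
\]

\begin{theorem}
\label{thm:utility}
For every decomposition of a bounded metric space and all parameters, with $T=\|\tail_k^L\|_1$,
\[
\E[W_1(\emp,\tree)]\le\gamma_L
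+\underbrace{\frac4n\Bigg(\sum_{l=0}^{\lp}\frac{\bar\Gamma_{l-1}}{\sigma_l}+\sum_{l=\lp+1}^{L}\frac{kJ\bar\gamma_{l-1}}{\sigma_l}\Bigg)}_{\Delta_{\mathtt{noise}}}
+\underbrace{4\Big(\frac Tn+2^{-j}\Big)\sum_{l=\lp+1}^{L}\bar\gamma_{l-1}}_{\Delta_{\mathtt{approx}}}.
\]
\end{theorem}

This is the counterpart of the general bound~\cite[Theorem 3]{hctx}. The proof of that bound uses, in its Lemma~8, that the $\gamma_l$ decay geometrically and that $\gamma_{\lp+1}\le\diam(\Omega_\theta)$ for $|\theta|<\lp$. Under these conditions $\bar\gamma_l=\bigO(\gamma_l)$ and $\bar\Gamma_l=\bigO(\Gamma_l)$ in the sums above. With $J=j$ we then recover that bound, together with the resolution term $\gamma_L$ that it omits. Count-Min costs a further factor $1+\ln j$ in the sketch noise, which does not affect Theorem~\ref{thm:main}.

\section{Measuring Utility}
\label{sec:measure}

This section is deterministic. Define the \emph{excess} of a node, and the excess \emph{created} at an internal node, by
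\[
p_\theta=(b_\theta-a_\theta)_+,\qquad g_\theta=p_{\theta0}+p_{\theta1}-p_\theta.
\]

\begin{lemma}
\label{lem:flux}
Every internal node satisfies $0\le g_\theta\le\min(a_\theta,\ e_{\theta0}+e_{\theta1})$.
\end{lemma}
\begin{proof}
The two differences $b_{\theta i}-a_{\theta i}$ sum to $b_\theta-a_\theta$, so $g_\theta=0$ unless their signs are opposite. Say $b_{\theta0}>a_{\theta0}$ and $b_{\theta1}<a_{\theta1}$. Then
\[
g_\theta=\min(b_{\theta0}-a_{\theta0},\ a_{\theta1}-b_{\theta1})\in[0,a_\theta].
\]
The first case of~\eqref{eq:comparable} gives $g_\theta\le u_0-a_{\theta0}\le e_{\theta0}$, and the second gives $g_\theta\le a_{\theta1}-u_1\le e_{\theta1}$.
\end{proof}

\begin{lemma}
\label{lem:transport}
$\displaystyle nW_1(\emp,\tree)\le\gamma_0e_\varnothing+\sum_{\theta\text{ internal}}\diam(\Omega_\theta)\,g_\theta+\sum_{\theta\text{ leaf}}\diam(\Omega_\theta)\min(a_\theta,b_\theta).$
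\end{lemma}
\begin{proof}
Let $m=b_\varnothing$. The measures $n\emp$ and $m\tree$ give masses $a_\theta$ and $b_\theta$ to the cell of each node. Visit the nodes from the leaves up. In each cell, match as much of the two measures' unmatched mass as possible.

After the visit to $\theta$, the total matched in $\Omega_\theta$ is $\min(a_\theta,b_\theta)=b_\theta-p_\theta$. Subtracting the same expression for the two children shows that the visit to an internal node matches exactly $g_\theta$. The two sums therefore bound the cost of the matching.

Divided by $\max(n,m)\ge n$, the matching is a partial coupling of $\emp$ and $\tree$. It omits mass $|n-m|/\max(n,m)\le e_\varnothing/n$ from each, which we couple arbitrarily at distance at most $\gamma_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:utility}}
\label{sec:proof}

Let $K_l$ be a fixed set of $k$ cells of level $l$ with the largest true counts, or all cells if there are fewer. For $l\le L$, the cells of $K_L$ lie within at most $k$ cells of level $l$. So at most $T$ points lie outside the cells of $K_l$.

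Let $V_l$ be the set of tree nodes at level $l$. From one level to the next, an internal node raises the total excess by $g_\theta$, and a leaf can only lower it. Hence $\sum_{\theta\in V_l}p_\theta\le e_\varnothing+\sum_{|\theta|<l}g_\theta$, where sums of $g_\theta$ always range over internal nodes.

For $\lp<l<L$, the expanded nodes of $V_l$ have total count at least that of $V_l\cap K_l$. Since $b_\theta\le a_\theta+p_\theta$,
\begin{equation}
\label{eq:prune}
\sum_{\text{leaves }\theta\in V_l}b_\theta
\ \le\sum_{\theta\in V_l\setminus K_l}b_\theta
\ \le\ T+\sum_{\theta\in V_l}p_\theta
\ \le\ T+e_\varnothing+\sum_{|\theta|<l}g_\theta.
\end{equation}
All other leaves are at level $L$, and they contribute at most $n\gamma_L$ to Lemma~\ref{lem:transport}. Insert~\eqref{eq:prune} into that lemma with weight $\gamma_l$, and collect the coefficient of each $g_\theta$:
\begin{equation}
\label{eq:pathwise}
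nW_1(\emp,\tree)\le n\gamma_L+\bar\gamma_{\lp+1}T+\bar\Gamma_0e_\varnothing
+\sum_{|\theta|<\lp}\big(\diam(\Omega_\theta)+\bar\gamma_{\lp+1}\big)g_\theta
+\sum_{l=\lp}^{L-1}\bar\gamma_l\sum_{|\theta|=l}g_\theta.
\end{equation}

It remains to take expectations. We have $\E e_\varnothing=2/\sigma_0$. At a level $l<\lp$, Lemma~\ref{lem:flux} gives $\E g_\theta\le4/\sigma_{l+1}$, and the coefficients in~\eqref{eq:pathwise} sum to $\bar\Gamma_l$. At a level $l\ge\lp$, use $g_\theta\le a_\theta$ outside $K_l$ and $g_\theta\le e_{\theta0}+e_{\theta1}$ inside it. The children of $K_l$ form a fixed set of at most $2k$ cells, so~\eqref{eq:sketch} gives
\[
\E\sum_{|\theta|=l}g_\theta\le T+\E\sum_{\theta\in K_l}(e_{\theta0}+e_{\theta1})\le3T+2^{1-j}n+\frac{4kJ}{\sigma_{l+1}}.
\]
Substitute these bounds in~\eqref{eq:pathwise}, use $\bar\gamma_{\lp+1}\le\sum_{l=\lp}^{L-1}\bar\gamma_l$, and divide by $n$.\qed

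\section{Proof of Theorem~\ref{thm:main}}
\label{sec:cube}

Give $[0,1]^d$ the $\ell_\infty$ metric and bisect the coordinates cyclically, so that $\gamma_l=2^{-\lfloor l/d\rfloor}$ and $\bar\gamma_l=\bigO(2^{-l/d})$. Choose
\[
j=\lceil\log(\varepsilon n)\rceil,\qquad L=dj,\qquad\lp=\min(L,\lceil\log M\rceil),\qquad\sigma_l=\frac{\varepsilon\sqrt{A_l}}{S},
\]
where $A_l=\min(2^l,M)\,2^{-l/d}$ and $S=\sum_{l=0}^L\sqrt{A_l}$. Privacy follows from Theorem~\ref{thm:privacy}.

\emph{Accuracy.} Since $2^{\lp}\le2M$ and $kJ\le kj^2=\bigO(M)$, the numerator over $\sigma_l$ in Theorem~\ref{thm:utility} is $\bigO(A_l)$. Thus $\Delta_{\mathtt{noise}}=\bigO(S^2/(\varepsilon n))$. The terms of $S$ with $2^l>M$ decrease geometrically. The others increase geometrically if $d\ge2$, and equal $1$ if $d=1$. As $A_l\le M^{1-1/d}$, we get $S^2=\bigO(M^{1-1/d})$ for $d\ge2$ and $S^2=\bigO(\log^2M)$ for $d=1$. Also,
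\[
\gamma_L=2^{-j}\le\frac1{\varepsilon n},\qquad
\Delta_{\mathtt{approx}}=\bigO\Big(\frac{T}{M^{1/d}n}+\frac1{\varepsilon n}\Big).
\]
This proves the bound with $T=\|\tail_k^L\|_1$. Tails do not decrease with the level (Section~\ref{sec:proof}), so $T\le\|\tail_k^{\varepsilon n}\|_1$ if $L\le\varepsilon n$. If $L>\varepsilon n$, then $\varepsilon n=\bigO(1)$ and the claim follows from $W_1\le1$.

\emph{Resources.} A cell index fits in $\bigO(1)$ words. The counters and sketches occupy $\bigO(2^{\lp}+Lkj)=\bigO(M)$ words. The tree has $\bigO(2^{\lp}+Lk)=\bigO(M)$ nodes, each queried once in $\bigO(j)$ time, and selecting the top $k$ takes linear time. So the tree is built in $\bigO(M\log n)$ time. A stream point makes one update per level. This takes $\bigO(Lj)$ time with Count-Min, and $\bigO(L)=\bigO(\log(\varepsilon n))$ time with Lemma~\ref{lem:mg}.\qed

\paragraph{The tail at level $\log(\varepsilon n)$.}
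With $L=j$, the only change in the proof is that $\gamma_L=\bigO((\varepsilon n)^{-1/d})$. This is the variant stated in Section~\ref{sec:main}. For $d\ge2$, no choice of depth or sketch removes its extra term.

To see this, take $k=\varepsilon=1$ and $n=2^r$ large, so that the memory bound forces $\lp\le r$. Place $n/2$ points at the center of each child of one level-$r$ cell. Then $\tail_1^r=0$, and the bound without the extra term would be $\bigO(\log^2(n)/n)$. At most one node of level $r+1$ is expanded, so $\tree$ has constant density on one of the two children. Shrink that child about its center by a factor of $4$. The resulting box has mass at most $1/4$ under $\tree$, while its center has mass $1/2$ under $\emp$. So mass $1/4$ must leave the box from its center, and $W_1(\emp,\tree)$ is at least a constant times $n^{-1/d}$.

\section{Conclusion}

The utility of $\privhp$ is governed by the excess created when a node is split. That excess is the cost of a greedy matching, and its running sum bounds the cost of pruning. The argument uses the consistency rule only through nonnegativity, conservation of mass and~\eqref{eq:comparable}, and the accuracy of the sketch only through~\eqref{eq:sketch}. Either component can be replaced without a new analysis.

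\appendix

\section{Proof of Lemma~\ref{lem:cm}}
\label{app:cm}

The resource bounds are immediate. For any fixed hash functions, a replacement moves the counters by at most $2j$ in $\ell_1$, which gives privacy.

Fix $x$. Let $Y_r$ and $Z_r$ be the total counts of the other items that collide with $x$ in row $r$, from inside and outside $K$ respectively. Then $\E Y_r\le n/(2k)$, $\E Z_r\le T/(2k)$ and $\Pr[Y_r>0]\le1/2$. The event $B_r$ that $Y_1,\dots,Y_{r-1}$ are all positive is independent of row $r$ and has probability at most $2^{1-r}$. Using the first row with $Y_r=0$, or row $j$ if there is none,
\[
\E\min_r(Y_r+Z_r)\le\E\Big[\sum_{r=1}^jZ_r\one_{B_r}+Y_j\one_{B_j}\Big]\le\frac{2T+2^{1-j}n}{2k}.
\]
The noise moves the minimum by at most the largest of $j$ independent exponential variables of mean $2j/\sigma$. This maximum has mean $(2j/\sigma)(1+\frac12+\dots+\frac1j)\le2J/\sigma$. Summing over $Q$ gives~\eqref{eq:sketch}.\qed

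\section{Proof of Lemma~\ref{lem:mg}}
\label{app:mg}

Hash the items into $2k$ buckets. Each bucket stores the positive entries of a count vector $c$, initially zero. The update $U_x$ adds $1$ to $c_x$ in the bucket of $x$. If $j+1$ entries of that bucket are now positive, it subtracts $1$ from each of them. Define $\hat a_x=c_x+\Lap(2j/\sigma)$, independently for every possible item $x$. Since no item is queried twice, the noise can be drawn at query time.

\emph{Accuracy.} The difference $a_x-c_x\in[0,a_x]$ counts the subtractions that involve $x$. Each of them also removes one occurrence of $j$ other distinct items. Suppose that fewer than $j$ items of $K\setminus\{x\}$ share the bucket of $x$. Then each such subtraction removes an occurrence of an item outside $K\cup\{x\}$, and the bucket receives at most $T/(2k)$ of these in expectation. The supposition fails with probability at most $\binom kj(2k)^{-j}\le2^{-j}$. Hence
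\[
\E|\hat a_x-a_x|\le\frac T{2k}+2^{-j}a_x+\frac{2j}\sigma,
\]
and summing over $Q$ gives~\eqref{eq:sketch} with $J=j$.

\emph{Privacy.} Fix the hash function and a bucket state $c$ with support $R$. Call $x$ \emph{rejected} if $|R|=j$ and $x\notin R$. Then $U_xc=c-\one_R$ if $x$ is rejected, and $U_xc=c+\one_x$ otherwise. For all $x,y$, we claim that $U_xU_yc=U_zU_xc$ for some $z$.
\begin{itemize}
\item If both are rejected, then $U_yc=U_xc$. Take $z=x$.
\item If neither is, both orders form $c+\one_x+\one_y$ and then apply the subtraction rule. Take $z=y$.
\item If exactly one is, the other is some $v\in R$, and both orders give $c+\one_v-\one_R$. Take $z=y$.
\end{itemize}
By induction, inserting an item anywhere in the stream has the effect of one extra update at the end. That update moves $c$ by at most $j$ in $\ell_1$. A replacement is a deletion and an insertion, so it moves the counts by at most $2j$, and $\hat a$ is $\sigma$-differentially private.

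\emph{Resources.} The buckets hold at most $2kj$ entries, and a query reads one bucket. Every unit subtracted was added earlier, so a hash table per bucket gives $\bigO(1)$ expected amortized update time. Standard structures make this worst-case. A Misra--Gries update can be done with $\bigO(1)$ pointer and dictionary operations~\cite{dlm,ksp}. On $w$-bit words, a linear-space dictionary of $\bigO(w)$ keys supports each operation in constant time~\cite{pt}, which covers our case $j=\bigO(\log n)$.\qed

\end{document}
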